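# Learning Juntas without Knowing the Noise Rates

Claude

*Autonomous unpublished manuscript*

**Abstract**

Arpe showed that $s$-low $d$-juntas can be learned exactly from uniformly distributed examples corrupted by attribute and classification noise. His algorithm has to be told the noise rate of every relevant attribute. We show that for almost all juntas, these rates can be inferred from the noisy examples, even if they are all different and the classification noise rate is unknown as well.

The new algorithm receives only constants $\gamma_a,\gamma_b>0$ that keep the rates below $1/2$. Its sample complexity remains polynomial in $\log(n/\delta)$, $2^d$, $\gamma_a^{-d}$, and $\gamma_b^{-1}$. The factor $n^s$ in the running time becomes $n^{(\omega/3+\varepsilon)s}$, matching the best bound known for given rates. The algorithm succeeds on every junta with an odd number of satisfying assignments, on every monotone junta of full degree, and on all but an $\exp(-\Omega(2^d/d^2))$ fraction of all truth tables. A variant learns every monotone junta if the attributes share one unknown rate.

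Exceptions are unavoidable: we construct two $1$-low juntas that generate the same example distribution under different rates. For the class of all $d$-juntas, it is necessary and sufficient to know the noise parameters to relative precision $\Theta(1/d)$. The positive results extend to product distributions.

**Keywords:** juntas, attribute noise, unknown noise rates, identifiability, Fourier analysis

## 1 Introduction

A learner who does not know which attributes matter is unlikely to know how reliably each of them is measured. We ask whether it needs to know. Can a concept that depends on $d$ out of $n$ attributes, a *$d$-junta*, be recovered exactly if attribute $i$ is flipped with unknown probability $p_i$ and the label is flipped with unknown probability $\eta$?

For known rates, the answer is the main theorem of Arpe [2, Theorem 4.11]; see also Arpe and Reischuk [3]. It concerns *$s$-low* juntas, in which every relevant variable occurs in a nonzero Fourier coefficient of order at most $s$. If $|1-2p_i|\ge\gamma_a$ and $|1-2\eta|\ge\gamma_b$, these are exactly learnable from $\mathrm{poly}(\log n,2^d,\log(1/\delta),\gamma_a^{-d},\gamma_b^{-1})$ examples. The running time is $n^s$ times a polynomial in $n$ and the sample size. The correlation search of Valiant [15], in the sample-efficient form due to Karppa, Kaski, and Kohonen [10], lowers $n^s$ to $n^{(\omega/3+\varepsilon)s}$, where $\omega$ is the matrix multiplication exponent. The recent bound $\omega\le 9/4$ [13] gives $\omega/3\le 3/4$.

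These speed-ups concern the search for the relevant variables. To build the hypothesis, one follows Bshouty, Jackson, and Tamon [4] and divides each empirical Fourier coefficient by a product of factors $1-2p_i$. This step needs the rates.

The earlier positive results on unknown rates that we are aware of assume a single rate or relax the goal. Goldman and Sloan [9] learn monomials when all attributes have the same unknown rate. Miyata, Tarui, and Tomita [11] learn $\mathrm{AC}^0$ when the attributes and the label share one unknown rate. For unequal rates, Goldman and Sloan prove that distribution-free learning is impossible unless the rates are very small. Cheraghchi, Grigorescu, Juba, Wimmer, and Xie [5] therefore allow a list of hypotheses, and they list-learn sparse conjunctions under an independence assumption. The lower bounds in [5, 9] use non-uniform attribute distributions that are hidden from the learner.

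Our main result (Theorem 4.8) obtains the conclusion of Arpe's theorem, with the faster running time, when all $n+1$ rates are unknown. It applies to two explicit families of juntas, which we call *skew* and *flat*. Every junta whose truth table has odd weight is skew. So is every monotone junta of full degree, which covers read-once threshold formulas and almost all monotone functions. All but a doubly exponentially small fraction of truth tables are flat. If the attributes share one unknown rate, we can learn all monotone juntas, whatever the value of $\eta$.

Some restriction of the class is necessary. We show that under the uniform distribution, even $1$-low juntas are not identifiable when the rates are unknown (Theorem 4.2). For arbitrary $d$-juntas, estimates of the numbers $\ln(1-2p_i)$ with error $1/(4d)$ suffice, whereas estimates with error $23/d$ do not.

The algorithm inserts a calibration phase between the two phases of [2]. The examples reveal a rescaled copy $b\cdot f(\rho_1x_1,\dots,\rho_nx_n)$ of the polynomial $f$, where $\rho_i=1-2p_i$ and $b=1-2\eta$. We have to recover the scale from the knowledge that $f^2=1$ on the cube. Most Fourier coefficients of this identity involve many unknown rates. However, the coefficient indexed by all relevant variables except $x_i$ pairs complementary sets, so that every unknown except $\rho_i$ factors out. For skew concepts this yields a closed formula for $\rho_i^2$. For flat concepts we instead rescale the spectrum until it is balanced, in the manner of iterative scaling [6].

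Section 2 fixes the model. Section 3 collects what is needed from the case of known rates; we claim no novelty for the exponent $\omega/3$ obtained there. Section 4 contains the lower bounds, the calibration procedures, and the main theorem. Section 5 treats product distributions.

## 2 Preliminaries

A *concept* is a function $f:\{-1,1\}^n\to\{-1,1\}$. We identify it with its multilinear polynomial $\sum_I\hat f(I)\chi_I$, where $\chi_I(x)=\prod_{i\in I}x_i$. Throughout, $R$ is the index set of the relevant variables of the target concept, and $k=|R|\le d$. The coefficients $\hat f(I)$ vanish unless $I\subseteq R$. They are integer multiples of $2^{-k}$, and their squares sum to one.

Write $f=E_if+x_iD_if$, where $E_if$ and $D_if$ do not depend on $x_i$. Both take values in $\{-1,0,1\}$, and
$$(E_if)^2+(D_if)^2=1. \tag{1}$$
The concept is *monotone* if $D_if\ge0$ for all $i$. It is *unate* if for each $i$, either $D_if\ge0$ or $D_if\le0$. For $s\in[d]$, it is *$s$-low* if every $i\in R$ lies in a set $I$ with $|I|\le s$ and $\hat f(I)\ne0$. As in [2], $\mathcal R^n_d(s)$ denotes the class of $s$-low $d$-juntas. Every $d$-junta is $d$-low. Every unate concept is $1$-low, because $\hat f(\{i\})=\mathbb E[D_if]$.

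A *noisy example* $(\tilde x,y)$ is generated as follows. Draw $x$ uniformly, negate each $x_i$ with probability $p_i$, and negate the label $f(x)$ with probability $\eta$, all independently. We assume
$$\rho_i:=1-2p_i\in[\gamma_a,1],\qquad b:=1-2\eta\in[\gamma_b,1].$$
A rate known to exceed $1/2$ is reduced to this case by negating the observed bit. The side of $1/2$ has to be known, since otherwise $x_1$ and $-x_1$ are already indistinguishable.

The learner receives $n,d,s,\delta,\gamma_a,\gamma_b$ and independent noisy examples. It *exactly learns* $f$ if it outputs $R$ and the truth table of $f$ with probability at least $1-\delta$. Running times count arithmetic operations.

For a vector $\lambda$ of positive reals, put $\lambda^I=\prod_{i\in I}\lambda_i$ and
$$T_\lambda f(x)=f(\lambda_1x_1,\dots,\lambda_nx_n)=\sum_I\lambda^I\hat f(I)\chi_I(x).$$
A scalar $\lambda$ stands for a constant vector. If all $\lambda_i\le1$, then $T_\lambda$ is the usual noise operator, and each value of $T_\lambda f$ on the cube is an average of values of $f$. By independence,
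$$\mathbb E[y\,\chi_I(\tilde x)]=b\,\rho^I\hat f(I). \tag{2}$$
Since $\tilde x$ is uniform, these numbers determine the distribution of a noisy example.

We use the abbreviations
$$\tau=\gamma_b\gamma_a^d2^{-d},\qquad \xi=\tau^2/1000\le 4^{-d}/1000 .$$
Every nonzero expectation in (2) has absolute value at least $\tau$.

## 3 Learning Juntas—A Review of the Case of Known Rates

By (2), noise does not change which Fourier coefficients vanish. The Fourier method of Mossel, O'Donnell, and Servedio [12] therefore finds $R$ without using the rates [2]. The next lemma is a fast version of this method. It combines the amplification and aggregation technique of [15, 10] with color coding [1]. We include a proof to cover our range of parameters.

**Lemma 3.1** *Fix $\varepsilon\in(0,1)$ and put $K=1+\lceil2/\varepsilon\rceil$. Let $(z,y)$ be a random vector in $[-1,1]^{n+1}$, let $c(I)=\mathbb E[y\chi_I(z)]$, and let $0<t\le1/2$. Suppose that for some set $R$ of size at most $d$, we have $|c(I)|\le t^K/2$ whenever $|I|\le s$ and $I\not\subseteq R$. Then with probability $1-\delta$, one can find a subset of $R$ that contains every $I$ with $|I|\le s$ and $|c(I)|\ge2t$. This takes $O(t^{-2K}s\log(2n/\delta))$ samples and time $n^{(\omega/3+\varepsilon)s}\cdot\mathrm{poly}(n,2^d,1/t,\log(1/\delta))$.*

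*Proof.* By Hoeffding's inequality, with probability $1-\delta/2$ all empirical means $\tilde c(I)$ with $|I|\le s$ have error at most $t^K/2$. Fix such a sample, and call $I$ *heavy* if $|\tilde c(I)|\ge t$. The sets to be found are heavy, while $|\tilde c(I)|\le t^K<t$ for $I\not\subseteq R$. It thus suffices to list the heavy sets of each size $\ell\in[s]$.

Color the variables randomly with $\ell$ colors. Split each color class into at most $\lceil n^{2/3}\rceil$ groups of size at most $\lceil n^{1/3}\rceil$. A *box* consists of one group of each color. Its *members* are the sets that take one variable from each of these groups, so there are at most $G=\lceil n^{1/3}\rceil^\ell$ of them.

Put $Q=2^{\ell+6}G$. Let $j$ be the least positive integer with $t^{2j(K-1)}\le1/Q$, and let $L=\lceil Qt^{-2j}\rceil$. Form $L$ new points independently, each as the coordinatewise product of $j$ sample points drawn with replacement. The mean $\bar c(I)$ of $y\chi_I(z)$ over the new points has expectation $\tilde c(I)^j$ and variance at most $1/L$. Draw $w\in\{-1,1\}^n$ uniformly. For each box compute
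$$Z=\sum_{I\text{ a member}}\chi_I(w)\,\bar c(I),$$
and *flag* the box if $|Z|\ge t^j/2$.

If no member is a subset of $R$, then $\mathbb E[Z^2]\le G(t^{2Kj}+1/L)\le2Gt^{2j}/Q$. Such a box is flagged with probability at most $2^{-\ell-3}$. If some member $I$ is heavy, then $|\bar c(I)|\ge t^j/2$ with probability at least $1/2$, by Chebyshev's inequality. After the signs $w_i$ with $i\notin I$ are fixed, $\bar c(I)$ is a Fourier coefficient of $Z$ as a function of the remaining $\ell$ signs. Hence some choice of these signs gives $|Z|\ge|\bar c(I)|$, and the box is flagged with probability at least $2^{-\ell-1}$.

Keeping the boxes, repeat this test $O(2^\ell\ell\log(2n/\delta'))$ times. Retain the boxes that are flagged in at least a $2^{-\ell-2}$ fraction of the repetitions. By Chernoff's bound, with probability $1-\delta'$ at most $2^d$ boxes are retained, including all those with a heavy member. Search these exhaustively, and give up if there are more. A given $\ell$-set is a member of some box with probability at least $e^{-\ell}$. So $O(e^\ell(d+\log(1/\delta)))$ colorings find all heavy sets, with $\delta'$ chosen for a union bound over all colorings.

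The contribution of one new point to $Z$ is $y/L$ times the product, over the groups of the box, of the sums $\sum_iw_iz_i$. Splitting the colors into two halves, we obtain all values $Z$ as the entries of one matrix product. Its outer dimensions are at most $2^\ell n^{(\ell+1)/3}$. By the minimality of $j$, its inner dimension is
$$L\le2^{O(\ell)}t^{-2}n^{\ell K/(3(K-1))}.$$
The time bound follows from $(\omega+\varepsilon)K/(3(K-1))\le\omega/3+\varepsilon$. □

Once $R$ is known, all further computations use the following data.

**Definition 3.2** A *profile* of $f$ is a family of numbers
$$a(I)=b\,\rho^I\hat f(I)(1+e_I),\qquad |e_I|\le\xi\qquad(I\subseteq R).$$
A vector $(r_i)_{i\in R}$ of positive numbers is *calibrated* if $\sum_{i\in R}|\ln(r_i/\rho_i)|\le1/4$.

To obtain a profile, estimate the expectations (2) with additive error $\xi\tau$, and replace estimates of absolute value below $\tau/2$ by zero. This needs $O(\tau^{-6}(d+\log(1/\delta)))$ examples and no knowledge of the rates. The hypothesis used in [4, 2] remains correct if the true rates are replaced by calibrated ones.

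**Lemma 3.3** *If $a$ is a profile of $f$ and $r$ is calibrated, then*
$$f=\operatorname{sgn}\sum_{I\subseteq R}\frac{a(I)}{r^I}\chi_I . \tag{3}$$
*If $k\le1$, then (3) holds for every positive $r$.*

*Proof.* Let $\lambda_i=\rho_i/r_i$. We have $T_\lambda=\prod_{i\in R}(\mathrm{id}+(\lambda_i-1)x_iD_i)$, and the operator $x_iD_i$ does not increase the maximum norm. Since $1+|\lambda_i-1|\le e^{|\ln\lambda_i|}$,
$$\|T_\lambda f-f\|_\infty\le\prod_{i\in R}(1+|\lambda_i-1|)-1\le e^{1/4}-1<0.3 .$$
The sum in (3), divided by $b$, differs from $T_\lambda f$ by at most $2^ke^{1/4}\xi<0.1$. It therefore has the sign of $f$. For $k\le1$, the sum has only one nonzero term, whose sign is correct. □

## 4 Learning Juntas—The Case of Unknown Rates

It remains to compute a calibrated vector from a profile. We first show that this cannot be done for all concepts.

### 4.1 Indistinguishable Concepts

The construction starts from a bent function [14]. Changing one of its values rescales its Fourier coefficients but preserves their signs. A suitable encoding of the input turns this into a rescaling of the variables.

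**Lemma 4.1** *There are concepts $F$, $F_{1/2}$, $F_{3/2}$ on $15$ variables, all with positive mean, such that for $\kappa\in\{1/2,3/2\}$ the following holds. The concept $F_\kappa$ differs from $F$ on a $1/16$ fraction of the inputs, and $F_\kappa=\kappa\,T_\nu F$ for some $\nu=\nu(\kappa)\in\{3^{-1/4},3^{1/4}\}^{15}$.*

*Proof.* On $\mathbb F_2^4$, let $\beta(z)=(-1)^{z_1z_2+z_3z_4}$. Its Fourier coefficients are $\hat\beta(u)=\beta(u)/4$. Choose a point $w$ with $1-\beta(w)/2=\kappa$, and let $\beta_\kappa$ be $\beta$ with the value at $w$ negated. Put $\phi(u)=\beta(w)\beta(u)(-1)^{u\cdot w}$. Then
$$\hat\beta_\kappa(u)=\hat\beta(u)\,(1-\phi(u)/2)=\hat\beta(u)\cdot\kappa\cdot3^{(\phi(0)-\phi(u))/2}.$$
All Fourier coefficients of $\phi$ equal $\pm1/4$, and
$$(\phi(0)-\phi(u))/2=\sum_{v:\,u\cdot v=1}\hat\phi(v).$$

Introduce a variable $t_v\in\{-1,1\}$ for each nonzero $v\in\mathbb F_2^4$, and put $z(t)=\sum_{v:\,t_v=-1}v$. Then $(-1)^{u\cdot z(t)}=\prod_{v:\,u\cdot v=1}t_v$. Consequently, $F=\beta\circ z$ and $F_\kappa=\beta_\kappa\circ z$ satisfy the claimed identity with $\nu_v=3^{\hat\phi(v)}$. Since $z(t)$ is uniform, the two concepts have distance $1/16$, and their means are $1/4$ and $\kappa/4$. □

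**Theorem 4.2**

*(a) For every $d\ge16$, there are $d$-juntas $f,g$ at distance $1/16$ and vectors $\rho,\rho'\in[1/4,1]^n$ with $|\ln(\rho_i/\rho'_i)|\le23/d$ for all $i$, such that $f$ under $\rho$ and $g$ under $\rho'$ generate the same example distribution. No classification noise is needed.*

*(b) There are two distinct $1$-low concepts on $144$ variables that generate the same example distribution under two choices of rates, both satisfying the bounds $\gamma_a=1/3$ and $\gamma_b=3/4$.*

*Proof.* Suppose that $g=c\,T_\lambda f$ with $c\ge1$ and all $\lambda_i\le2$. Give $f$ the noise parameters $\rho_i=\lambda_i/2$ and $b=1$, and give $g$ the parameters $\rho_i'=1/2$ and $b'=1/c$. By (2), the example distributions coincide.

(a) The concepts $t_0F(t)$ and $t_0F_{1/2}(t)$ on $16$ variables are related in this way, with $c=1$ and $\lambda=(1/2,\nu(1/2))$. Replace each variable by a product of $m=\lfloor d/16\rfloor$ new variables, and give each of them the $m$-th root of the old scale factor. Then $|\ln\lambda_i|\le(\ln2)/m\le23/d$. Irrelevant variables get $\lambda_i=1$.

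(b) Put $c=3^{1/4}$. Every variable will have a *type* $\kappa\in\{1,3/2,2\}$ and the scale factor $\lambda_i=\kappa/c$. The resulting noise parameters satisfy the stated bounds. Take three disjoint blocks $X_1,X_2,X_3$, each with $16$ variables of each type.

Call $\lambda^I$ the *weight* of $\chi_I$. A variable of type $1$ has weight $3^{-1/4}$. A product of one variable of each type has weight $3^{1/4}$. Multiplying the latter by a second variable of type $1$ gives a monomial of weight $1$, which we call a *selector*.

For every variable $x_i$, we construct concepts $f_i,g_i$ on its block such that $g_i=c\,T_\lambda f_i$.

- If $x_i$ has type $1$, take $f_i=g_i=x_i$.
- If $x_i$ has type $3/2$, take $f_i=x_iF(t)$ and $g_i=x_iF_{3/2}(t)$, where $t_v$ is a monomial of weight $\nu_v(3/2)$.
- If $x_i$ has type $2$, take $f_i=x_iF_{1/2}(t)$ and $g_i=x_iF(t)$, where $t_v$ is a monomial of weight $1/\nu_v(1/2)$.

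The $15$ monomials $t_v$ are chosen on disjoint sets of variables that avoid $x_i$; a block is large enough for this. The identity $g_i=c\,T_\lambda f_i$ follows from Lemma 4.1. In each case, the linear part of $f_i$ is a positive multiple of $x_i$.

It remains to combine these pairs. Fix a selector $\sigma_j$ in each block $X_j$, with indices modulo $3$. We use the well-known partition of $\{-1,1\}^3$ into the five subcubes
$$\{\sigma_{j+1}=1,\ \sigma_{j+2}=-1\}\quad(j=1,2,3),\qquad\{\sigma_1=\sigma_2=\sigma_3=1\},\qquad\{\sigma_1=\sigma_2=\sigma_3=-1\}.$$
The $j$-th subcube places no condition on $X_j$. Split it into $64$ cells by means of six further selectors in $X_{j+1}$, disjoint from each other and from $\sigma_{j+1}$. Assign a variable of $X_j$ to each cell so that all $48$ variables occur. Each of the last two subcubes is a single cell, to which we assign a variable of type $1$ that occurs in no $\sigma_j$. On a cell with assigned variable $x_i$, define $f=f_i$ and $g=g_i$.

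Thus $f$ is a sum of terms $f_i\cdot\prod\frac{1\pm\sigma}2$, and the factors of each term have disjoint sets of variables. The operator $T_\lambda$ acts on each factor separately and fixes every selector. Hence $g=c\,T_\lambda f$.

Selectors have degree four, so the linear part of each term is a positive multiple of its assigned variable. Therefore $\hat f(\{i\})>0$ and $\hat g(\{i\})>0$ for all $i$. Finally, $f\ne g$ on every cell whose assigned variable has type $3/2$. □

In both situations, no learner succeeds on both targets with probability above $1/2$, regardless of the sample size. In (a), this remains true if the learner is handed $\rho$ as an estimate of the noise parameters.

### 4.2 Skew and Flat Concepts

Let $x^{\oplus J}$ denote $x$ with the coordinates in $J$ negated.

**Definition 4.3** A concept $f$ is *skew* if for all $i\in R$,
$$B_i(f):=\mathbb E\big[\chi_{R\setminus\{i\}}\cdot(D_if)^2\big]\ne0 .$$
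It is *flat* if $|\mathbb E[f(x)f(x^{\oplus J})]|\le1/(100k)$ for all $J\subseteq R$ with $|J|\in\{1,2\}$.

To interpret the first condition, consider the edges of $\{-1,1\}^R$ in direction $i$ along which $f$ changes. Call such an edge even or odd according to the parity of its other coordinates. Then $2^{k-1}B_i(f)$ is the number of even edges minus the number of odd ones.

**Proposition 4.4**

*(a) If $f$ takes the value $1$ at an odd number of points of $\{-1,1\}^R$, then $f$ is skew.*

*(b) A unate concept is skew if and only if $\hat f(R)\ne0$. In particular, every read-once formula over negations and unweighted threshold gates (such as AND, OR, and majority) is skew.*

*(c) All but an $O(k^{3/4}2^{-k/2})$ fraction of the monotone concepts on $\{-1,1\}^k$ are skew.*

*(d) All but a $k(k+1)\exp(-2^k/(40000k^2))$ fraction of the concepts on $\{-1,1\}^k$ are flat.*

*Proof.* (a) The edges in direction $i$ partition the cube, so $f$ changes along an odd number of them.

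(b) If $f$ is unate, then $(D_if)^2=\pm D_if$, and so $B_i(f)=\pm\hat f(R)$. For a nonconstant threshold gate, all changing edges lie between the same two levels of the cube. Thus the gate is skew and has a nonzero top coefficient. Under composition on disjoint sets of variables, top coefficients multiply and unateness is preserved.

(c) Call a point *free* for a monotone $f$ if changing the value there preserves monotonicity. The minimal points with value $1$ are free, and they determine $f$. Put $W=\binom k{\lfloor k/2\rfloor}$ and $m=W/(4(k+1))$. At most $(2^k+1)^{2m}\le2^{W/2}$ monotone concepts have fewer than $2m$ free points. On the other hand, there are at least $2^W$ monotone concepts.

Choose a monotone $f$ uniformly, and condition on its values at all points of one parity. This determines which points of the other parity are free, say $N$ of them. Their values are independent and uniform, and the remaining values are forced. So $2^k\hat f([k])$ is a constant plus a sum of $N$ independent signs, and it vanishes with probability at most $N^{-1/2}$. Applying this to both parities gives $\mathbb P[\hat f([k])=0]\le2^{-W/2}+2m^{-1/2}$. Now use (b).

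(d) For a random $f$ and a fixed $J\neq\emptyset$, the number $\mathbb E[f(x)f(x^{\oplus J})]$ is the mean of $2^{k-1}$ independent signs. Apply Hoeffding's inequality to each of the $k(k+1)/2$ sets $J\subseteq[k]$ of size one or two. The bounds for $|J|=1$ also imply $R=[k]$. □

### 4.3 Inferring the Noise Rates

By Lemma 3.3, we may assume $k\ge2$. The three procedures of this subsection are deterministic. Each takes a profile as input and runs in time $\mathrm{poly}(2^d,\log(1/\gamma_a))$.

For $i\in R$ and $U=R\setminus\{i\}$, define
$$A_i=\sum_{I\subseteq U}a(I)\,a(U\setminus I),\qquad C_i=\sum_{I\subseteq U}a(I\cup\{i\})\,a\big((U\setminus I)\cup\{i\}\big). \tag{4}$$

**Lemma 4.5** *The concept $f$ is skew if and only if $|A_i|\ge\tau^2$ for all $i\in R$. In this case, the numbers $r_i=\sqrt{-C_i/A_i}$ satisfy $|\ln(r_i/\rho_i)|\le2^{-k}/300$. In particular, $r$ is calibrated.*

*Proof.* Every real function $h$ on $\{-1,1\}^U$ satisfies $\mathbb E[\chi_Uh^2]=\sum_{I\subseteq U}\hat h(I)\hat h(U\setminus I)$. Apply this to $D_if$ and to $E_if$. Since $U\ne\emptyset$, equation (1) gives
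$$\sum_{I\subseteq U}\hat f(I\cup\{i\})\,\hat f\big((U\setminus I)\cup\{i\}\big)=B_i(f),\qquad\sum_{I\subseteq U}\hat f(I)\,\hat f(U\setminus I)=-B_i(f).$$
By the Cauchy–Schwarz inequality, the absolute values of the terms in either sum add up to at most one. Moreover, $\rho^I\rho^{U\setminus I}=\rho^U$ for every $I\subseteq U$. Therefore
$$A_i=b^2\rho^U\big(-B_i(f)+e\big),\qquad C_i=b^2\rho^U\rho_i^2\big(B_i(f)+e'\big),\qquad|e|,|e'|\le3\xi .$$

If $B_i(f)=0$, then $|A_i|\le3\xi<\tau^2$. Otherwise $|B_i(f)|\ge2^{1-k}$, so $|A_i|\ge\gamma_b^2\gamma_a^d2^{-k}\ge\tau^2$. In this case $|e|$ and $|e'|$ are at most $|B_i(f)|\cdot2^{-k}/600$. The unknown factor $b^2\rho^U$ cancels in $-C_i/A_i$, and the bound on $r_i$ follows. □

The bound leaves enough room to compute the square roots only approximately.

For flat concepts, put $\alpha=1/(50k)$. Let $\sigma_i(I)=-1$ if $i\in I$, and $\sigma_i(I)=1$ otherwise. For a positive vector $r$, let $\pi_r$ be the distribution on subsets of $R$ with $\pi_r(I)$ proportional to $(a(I)/r^I)^2$. Let $m_i(r)=\mathbb E_{\pi_r}[\sigma_i]$. The procedure `Balance` is as follows.

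1. Set $r_i=1$ for all $i\in R$.
2. While some $i$ has $|m_i(r)|>\alpha$, multiply $r_i$ by $(1+\alpha)^{-\operatorname{sgn}m_i(r)}$.
3. Return $r$.

**Lemma 4.6** *If $f$ is flat, then `Balance` stops after $O(k^3\log(2/\gamma_a))$ updates and returns a calibrated vector.*

*Proof.* We have $\mathbb E[f(x)f(x^{\oplus J})]=\sum_I\hat f(I)^2\prod_{i\in J}\sigma_i(I)$. Furthermore, $|\pi_\rho(I)-\hat f(I)^2|\le5\xi\hat f(I)^2$, and $5\xi\le1/(100k)$. Flatness thus implies
$$|\mathbb E_{\pi_\rho}[\sigma_i]|\le\alpha,\qquad|\mathbb E_{\pi_\rho}[\sigma_i\sigma_j]|\le\alpha\quad(i\ne j). \tag{5}$$

Let $Z(\theta)=\sum_Ia(I)^2e^{\langle\theta,\sigma(I)\rangle}$. For $\theta_i=\ln r_i$, the terms of this sum are proportional to $\pi_r(I)$. Put $\theta_i^*=\ln\rho_i$, fix $v$ with $\|v\|_1=1$, and consider
$$\varphi(t)=\ln Z(\theta^*+tv)-\ln Z(\theta^*)\qquad(t\ge0).$$
Then $\varphi'(t)$ and $\varphi''(t)$ are the mean and the variance of $\langle v,\sigma\rangle\in[-1,1]$ under the distribution belonging to $\theta^*+tv$. By (5), $\varphi'(0)\ge-\alpha$ and
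$$\varphi''(0)\ge\|v\|_2^2-\alpha-\alpha^2\ge\frac1{2k}.$$
The distribution at $t$ is pointwise at least $e^{-2t}$ times the one at $0$. Since a variance is a minimal mean squared deviation, $\varphi''(t)\ge e^{-2t}/(2k)$. Integration yields
$$\varphi'(t)\ge-\alpha+\frac{1-e^{-2t}}{4k}.$$
For $t\ge1/4$, the right-hand side exceeds $0.07/k>\alpha$.

Suppose that the procedure stops at $\theta=\theta^*+tv$. Then $\varphi'(t)=\sum_iv_im_i(r)\le\alpha$, so $t<1/4$. Hence $r$ is calibrated.

The bound on $\varphi'$ also shows that $\ln Z(\theta)\ge\ln Z(\theta^*)-\alpha/4$ for all $\theta$. Initially, $\ln Z(0)\le\ln Z(\theta^*)+k\ln(1/\gamma_a)$. Let $h=\ln(1+\alpha)\le\alpha$. An update multiplies $Z$ by
$$\cosh h-|m_i(r)|\sinh h\le\cosh h-h\sinh h\le1-h^2/2 .$$
As $h=\Theta(1/k)$, the bound on the number of updates follows. □

If there is only one attribute noise rate, unateness suffices. We undo more and more noise until a derivative changes its sign.

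**Lemma 4.7** *If $f$ is unate and all $\rho_i$ with $i\in R$ equal one unknown number $\varrho$, then a calibrated vector can be computed from a profile.*

*Proof.* Fix $i\in R$ and let $u=|D_if|=\pm D_if$. This function takes the value $1$ because $x_i$ is relevant. It also takes the value $0$, because $f\ne\pm x_i$. Put $q=1/(10k^2)$ and $\Lambda=(1+q)/(1-q)$.

For $\lambda\le1$, we have $T_\lambda u\ge0$. We claim that $\min T_\lambda u\le-q/2$ for $\lambda\ge\Lambda$. Choose $x\in\{-1,1\}^{R\setminus\{i\}}$ such that $u(x)=0$ and $u$ equals $1$ at some neighbor of $x$. With $\operatorname{dist}$ denoting Hamming distance,
$$T_\Lambda u(x)=\Big(\frac{1+\Lambda}2\Big)^{k-1}\sum_{x'}u(x')(-q)^{\operatorname{dist}(x,x')}.$$
The sum is at most $-q+\sum_{j\ge2}\binom{k-1}jq^j\le-q+(kq)^2\le-q/2$, and the factor in front is at least one. For $\lambda\ge\Lambda$, the value $T_\Lambda u(x)=T_{\Lambda/\lambda}T_\lambda u(x)$ is an average of values of $T_\lambda u$. This proves the claim.

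For $r=1,\Lambda^{-1},\Lambda^{-2},\dots$, compute
$$V_r=\sum_{I\subseteq R\setminus\{i\}}\frac{a(I\cup\{i\})}{a(\{i\})\,r^{|I|}}\,\chi_I ,$$
and stop as soon as $\min V_r<-q/4$. Let $\lambda=\varrho/r$, and note that $2k\ln\Lambda\le1/4$. We have $|\hat u(I)|\le\mathbb E[u]$ for all $I$. Therefore, as long as $\lambda\le\Lambda^2$,
$$\big\|V_r-T_\lambda u/\mathbb E[u]\big\|_\infty\le2^{k-1}e^{1/4}\cdot3\xi<q/4 .$$
So the search does not stop while $\lambda\le1$, and it stops at the latest when $\lambda$ first reaches $\Lambda$ or more. This takes $O(k^2\log(2/\gamma_a))$ steps. At the end $1<\lambda<\Lambda^2$, so the constant vector $r$ is calibrated. □

### 4.4 Three-Phase Learning of Juntas

The algorithm `Learn-Without-Rates` combines the preceding steps.

1. Find $R$ by Lemma 3.1, applied to $(\tilde x,y)$ with $t=\tau/2$ and confidence $1-\delta/2$.
2. Compute a profile from fresh examples, with confidence $1-\delta/2$, and calibrate:
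   - If $k\le1$, put $r=1$.
   - Otherwise compute the sums (4). If all $|A_i|\ge\tau^2$, put $r_i=\sqrt{-C_i/A_i}$.
   - If some $|A_i|<\tau^2$, run `Balance`, cut off at the bound of Lemma 4.6.
3. Output $R$ and the truth table of the hypothesis (3).

**Theorem 4.8** *Fix $\varepsilon\in(0,1)$. Let $f\in\mathcal R^n_d(s)$, and let $p_1,\dots,p_n,\eta$ be arbitrary unknown rates with $1-2p_i\ge\gamma_a$ and $1-2\eta\ge\gamma_b$.*

*(a) If $f$ is skew or flat, then `Learn-Without-Rates` exactly learns $f$ with confidence $1-\delta$ from*
$$\mathrm{poly}(\log n,2^d,\log(1/\delta),\gamma_a^{-d},\gamma_b^{-1})$$
*examples in time*
$$n^{(\omega/3+\varepsilon)s}\cdot\mathrm{poly}(n,2^d,\log(1/\delta),\gamma_a^{-d},\gamma_b^{-1}).$$

*(b) The same bounds are achieved for every unate $f$ under the promise that all relevant attributes have the same rate.*

*(c) The same bounds are achieved for every $f\in\mathcal R^n_d(s)$ if the learner is given numbers $r_i$ with $|\ln(r_i/(1-2p_i))|\le1/(4d)$.*

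*Proof.* By (2), the expectations $\mathbb E[y\chi_I(\tilde x)]$ vanish for $I\not\subseteq R$. They have absolute value at least $\tau=2t$ whenever $\hat f(I)\ne0$. Since $f$ is $s$-low, Lemma 3.1 returns exactly $R$. Thus, with probability $1-\delta$, the algorithm obtains both $R$ and a profile.

Let $k\ge2$. In case (a), the test of Lemma 4.5 correctly decides whether $f$ is skew. If it is, that lemma supplies a calibrated vector. If it is not, then $f$ is flat, and Lemma 4.6 supplies one. In case (b), calibrate by Lemma 4.7 instead. In case (c), the given vector is already calibrated. In all cases, and also for $k\le1$, Lemma 3.3 shows that the output is $f$.

Step 1 obeys the stated bounds by Lemma 3.1. The remaining steps use $O(\tau^{-6}(d+\log(1/\delta)))$ examples and time polynomial in this number and $n$. □

Part (c) contains Theorem 4.11 of [2]. By Theorem 4.2 (a), its tolerance is optimal up to a constant factor for the class of all $d$-juntas. By Theorem 4.2 (b), part (a) cannot be extended to all of $\mathcal R^n_d(s)$ for any $s$ once $d\ge144$. Together with Proposition 4.4, we obtain:

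**Corollary 4.9** *Without knowledge of the rates, and with the sample complexity of Theorem 4.8, one algorithm exactly learns*

*(a) all $d$-juntas whose truth table has odd weight, and all but an $\exp(-\Omega(2^d/d^2))$ fraction of the concepts on any $d$ variables, in time $n^{(\omega/3+\varepsilon)d}\cdot\mathrm{poly}(n,2^d,\log(1/\delta),\gamma_a^{-d},\gamma_b^{-1})$;*

*(b) all unate $d$-juntas of full degree, in time $\mathrm{poly}(n,2^d,\log(1/\delta),\gamma_a^{-d},\gamma_b^{-1})$. These include all read-once threshold formulas and all but an $O(d^{3/4}2^{-d/2})$ fraction of the monotone concepts on any $d$ variables.*

## 5 Attributes Drawn from a Product Distribution

Now let $x$ be drawn from a product distribution $\mathcal D$ with $\mathbb P[x_i=1]\in[\gamma_c,1-\gamma_c]$. As in [2, Section 5], the learner knows $\mathcal D$. Put $\mu_i=\mathbb E[x_i]$, so that $1-\mu_i^2\ge2\gamma_c$. Fourier coefficients, skewness, and flatness still refer to the uniform distribution.

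We distinguish two kinds of attributes. A noticeably biased attribute reveals its noise rate through $\mathbb E[\tilde x_i]=\rho_i\mu_i$. We can then remove both its noise and its bias by reweighting. Corrections of this kind for known rates go back to Decatur and Gennaro [7], and the centered characters used below to Furst, Jackson, and Smith [8]. An almost unbiased attribute may be treated as uniform.

**Theorem 5.1** *Under $\mathcal D$, in each of the cases (a)–(c) of Theorem 4.8, a $d$-junta can be exactly learned with confidence $1-\delta$ from*
$$m=\mathrm{poly}(\log n,\log(1/\delta),\gamma_a^{-d},\gamma_b^{-1},\gamma_c^{-d})$$
*examples. The running time is $\mathrm{poly}(n,m)$ if the target is promised to be unate, and $n^{(\omega/3+\varepsilon)d}\cdot\mathrm{poly}(n,m)$ in general.*

For comparison, Theorem 5.5 of [2] treats monotone juntas with known rates and $\gamma_c\ge0.2764$, and its bounds are polynomial in $2^{d^2}$. Before proving the theorem, we show how to obtain a profile. Put $\zeta=\xi\tau/(4d)$.

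**Lemma 5.2** *Suppose that $R$ is known, and let $H=\{i\in R:|\mu_i|\ge\zeta\}$. Define $\rho'_i=1$ for $i\in H$, and $\rho'_i=\rho_i$ otherwise. With probability $1-\delta$, a profile of $f$ with respect to $(\rho',b)$ can be computed from $\mathrm{poly}(\log(1/\delta),\gamma_a^{-d},\gamma_b^{-1},\gamma_c^{-d})$ examples, in time polynomial in this number and $n$.*

*Proof.* For $i\in H$, define
$$\psi_i^0=\frac{1-\mu_i\tilde x_i/\rho_i}{1-\mu_i^2},\qquad\psi_i^1=\frac{\tilde x_i/\rho_i-\mu_i}{1-\mu_i^2}.$$
The value $x_i$ has probability $(1+\mu_ix_i)/2$, and
$$\frac{1+\mu_ix_i}2\cdot\mathbb E[\psi_i^j\mid x_i]=\frac{x_i^j}2\qquad(j=0,1).$$
For $i\in R\setminus H$, put $\psi_i^0=1$ and $\psi_i^1=\tilde x_i$. Let $\Psi_I=\prod_{i\in I}\psi_i^1\prod_{i\in R\setminus I}\psi_i^0$. Then
$$\mathbb E[y\Psi_I]=b\,(\rho')^I\,\mathbb E_{\mathcal D'}[f\chi_I],$$
where $\mathcal D'$ arises from $\mathcal D$ by making the coordinates in $H$ uniform. The last expectation differs from $\hat f(I)$ by at most $\sum_{i\in R\setminus H}|\mu_i|\le\xi\tau/4$.

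Let $M=1/(\gamma_a\gamma_c)$. As a function of $\rho_i\in[\gamma_a,1]$, each $\psi_i^j$ is bounded by $M$ and has Lipschitz constant at most $M^2$. For $i\in H$, estimate $\rho_i=\mathbb E[\tilde x_i]/\mu_i$ by a number in $[\gamma_a,1]$ with error at most $\xi\tau/(4dM^{d+1})$. Substituting these estimates changes each $\Psi_I$ by at most $\xi\tau/4$. Then estimate the resulting expectations from fresh examples with error at most $\xi\tau/2$.

By Hoeffding's inequality and $|\mu_i|\ge\zeta$, both steps fit within the stated sample size. The total error is at most $\xi\tau$, so thresholding as in Section 3 gives a profile. □

*Proof of Theorem 5.1.* Let $z_i=(\tilde x_i-\rho_i\mu_i)/2\in[-1,1]$ and $D_I=\prod_{i\in I}D_i$. By independence,
$$c(I):=\mathbb E[y\chi_I(z)]=b\prod_{i\in I}\frac{\rho_i(1-\mu_i^2)}2\cdot\mathbb E_{\mathcal D}[D_If].$$
This vanishes unless $I\subseteq R$.

If $f$ is unate and $i\in R$, then $|\mathbb E_{\mathcal D}[D_if]|\ge\gamma_c^{d-1}$. For general $f$, every $i\in R$ lies in an inclusion-maximal set $I$ with $\hat f(I)\ne0$, and for this set $D_If$ is the constant $\hat f(I)$. Put $s=1$ in the unate case and $s=d$ otherwise. In both cases, each $i\in R$ lies in a set $I$ with $|I|\le s$ and $|c(I)|\ge\tau\gamma_c^d$.

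Let $t=\tau\gamma_c^d/3$, and let $K$ be as in Lemma 3.1. Replace each mean $\rho_i\mu_i$ by an empirical estimate with error at most $t^K/d$. This changes each $c(I)$ with $|I|\le d$ by at most $t^K/2$. Hence Lemma 3.1, run on fresh examples, finds $R$.

Lemma 5.2 now provides a profile with respect to $(\rho',b)$. In case (a), calibrate as before. In case (c), use $1$ on $H$ and the given estimates on $R\setminus H$. In case (b), use Lemma 4.7 if $H$ is empty. Otherwise the common rate has been estimated in the proof of Lemma 5.2 to more than the precision required in (c), and we proceed as in that case. Lemma 3.3 completes the proof. Since $\gamma_c\le1/2$, all factors $2^d$ are absorbed by $\gamma_c^{-d}$. □

## 6 Conclusion

For almost all juntas, the fact that the target is Boolean determines the noise rates of its relevant attributes. These rates can be recovered efficiently enough for exact learning. For the class of all $d$-juntas, prior knowledge of relative precision $\Theta(1/d)$ is necessary and sufficient.

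Two questions remain open. First, our results do not cover all monotone juntas with $\hat f(R)=0$ under unequal unknown rates. The construction of Theorem 4.2 relies on parities, and we do not know whether two distinct monotone concepts can be indistinguishable. Second, we have matched the exponent $\omega/3$ but have not lowered it. Doing so would give a faster algorithm for sparse parities with noise.

## References

[1] N. Alon, R. Yuster, and U. Zwick. Color-coding. *J. ACM*, 42(4):844–856, 1995.

[2] J. Arpe. Learning Juntas in the Presence of Noise. ECCC Report TR05-088, 2005.

[3] J. Arpe and R. Reischuk. Learning Juntas in the Presence of Noise. In Proc. TAMC 2006, LNCS 3959.

[4] N. Bshouty, J. Jackson, and C. Tamon. Uniform-distribution attribute noise learnability. *Information and Computation*, 187(2):277–290, 2003.

[5] M. Cheraghchi, E. Grigorescu, B. Juba, K. Wimmer, and N. Xie. List Learning with Attribute Noise. arXiv:2006.06850, 2020.

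[6] J. Darroch and D. Ratcliff. Generalized iterative scaling for log-linear models. *Ann. Math. Statist.*, 43(5):1470–1480, 1972.

[7] S. Decatur and R. Gennaro. On Learning from Noisy and Incomplete Examples. In Proc. COLT 1995, 353–360.

[8] M. Furst, J. Jackson, and S. Smith. Improved Learning of $\mathrm{AC}^0$ Functions. In Proc. COLT 1991, 317–325.

[9] S. Goldman and R. Sloan. Can PAC learning algorithms tolerate random attribute noise? *Algorithmica*, 14(1):70–84, 1995.

[10] M. Karppa, P. Kaski, and J. Kohonen. A faster subquadratic algorithm for finding outlier correlations. arXiv:1510.03895, 2015.

[11] A. Miyata, J. Tarui, and E. Tomita. Learning Boolean Functions in $\mathrm{AC}^0$ on Attribute and Classification Noise. In Proc. ALT 2004, LNAI 3244, 142–155.

[12] E. Mossel, R. O'Donnell, and R. Servedio. Learning functions of $k$ relevant variables. *J. Comput. System Sci.*, 69(3):421–434, 2004.

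[13] OpenAI. An Upper Bound of 9/4 for the Matrix Multiplication Exponent. Preprint, github.com/openai/math, 2026.

[14] O. Rothaus. On "bent" functions. *J. Combin. Theory Ser. A*, 20(3):300–305, 1976.

[15] G. Valiant. Finding correlations in subquadratic time, with applications to learning parities and the closest pair problem. *J. ACM*, 62(2), Article 13, 2015.
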